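# A Complexity Dichotomy for Quadratic Minimum Spanning Trees with Finitely Many Intercost Values

Claude

*Autonomous unpublished manuscript*

This article classifies the quadratic minimum spanning tree problem for every class of intercost matrices that is closed under principal submatrices and draws its entries from a fixed finite set of integers, possibly together with ∞. The graph and the integer direct costs are unrestricted. If the class contains arbitrarily large matrices of one of two explicit forms, the problem is strongly NP-hard, even on complete graphs. For every other such class, it can be solved in randomized polynomial time. When all entries are finite, the second case occurs exactly when each matrix is the sum of a signed laminar matrix and a block-constant matrix with a bounded number of blocks. For such classes of covariances, the same condition separates randomized pseudopolynomial solvability from strong NP-hardness in the chance-constrained spanning tree problem with correlated normal costs.

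## 1. INTRODUCTION

Consider a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, parallel edges being allowed. Each edge has a *direct cost* $b_e$, and each unordered pair of distinct edges has an *intercost* $a(e,f)$. The quadratic minimum spanning tree problem of Assad and Xu [1] is

$$\text{(QMST)}\qquad \min\Big\{z(T)=\sum_{e\in T}b_e+\sum_{\{e,f\}\subseteq T}a(e,f)\ \Big|\ T\text{ is a spanning tree of }G\Big\}.\tag{1}$$

We allow $a(e,f)=\infty$, and then say that $e$ and $f$ *conflict*.

Assad and Xu showed that (1) is NP-hard and contains the quadratic assignment problem. They ended by proposing the study of simplified cost structures. Ćustić, Zhang, and Punnen [8] later took the boundary between easy and hard cases as their main question.

The known answers concern individual structures. The case of one quadratic term is well understood [3]. Instances that reduce to a linear problem have been characterized on several graph classes [7]. The greedy algorithm works if the cost matrix, with the direct costs on its diagonal, has monotone rows and columns [8]. Various low-rank objectives can be optimized over matroid bases [2, 17]. Conflicts are easy when they form disjoint cliques [22] and hard when they form disjoint three-vertex paths [9]. Our aim is a criterion that applies to all cost structures of a general kind.

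By a *matrix* on a finite set we mean a symmetric function on pairs of distinct elements, with values in $\mathbb Q\cup\{\infty\}$. Thus matrices have no diagonal. A class $\mathcal C$ of matrices is *hereditary* if it is closed under renaming elements and restricting to subsets. This says that the cost structure survives the removal of an edge. Let QMST($\mathcal C$) be problem (1) with $a\in\mathcal C$, an arbitrary graph, and arbitrary integer direct costs.

Two structures will be central. A matrix $u$ is *nested* if

$$u(e,f)=\sigma_e\sigma_f\sum_{C\in\mathcal L:\ e,f\in C}w_C,\tag{2}$$

where $\mathcal L$ is a laminar family (any two members are disjoint or comparable), $0<w_C\le\infty$, and the signs $\sigma_e=\pm1$ are constant on each set of infinite weight. A matrix $\ell$ has *at most $r$ types* if the elements can be divided into at most $r$ groups so that $\ell(e,f)$ depends only on the groups of $e$ and $f$.

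Our main result, Theorem 4, concerns any hereditary class $\mathcal C$ with entries in $D\cup\{\infty\}$, where $D$ is a finite set of integers. Section 2 defines two kinds of matrices, *staircases* and *stacks*. If $\mathcal C$ contains arbitrarily long ones, then QMST($\mathcal C$) is strongly NP-hard. Otherwise it has a randomized polynomial algorithm. In the absence of conflicts, the second case holds exactly when, for some constant $r$, every $a\in\mathcal C$ can be written as

$$a=u+\ell,\qquad u\text{ nested},\quad \ell\text{ with at most }r\text{ types}.\tag{3}$$

The decomposition need not be supplied, since we compute it.

A second motivation in [1] was the stochastic spanning tree problem. If the edge costs are jointly normal with means $\mu_e$ and covariance matrix $\Sigma$, minimizing an upper quantile of the tree cost amounts to

$$\text{(SMST)}\qquad \min_T\ \sum_{e\in T}\mu_e+\kappa\Big(\sum_{e\in T}\sum_{f\in T}\Sigma_{ef}\Big)^{1/2}\tag{4}$$

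for a constant $\kappa>0$, which we take to be rational. Ishii et al. [13] solved the independent case. Theorem 5 shows that condition (3) also governs the correlated case, for hereditary classes of covariances with finitely many integer values.

Several ingredients come from earlier work. Nonnegative nested matrices are the anti-ultrametric matrices of discrete convex analysis [14], and for them (1) is an instance of M-convex intersection [20]. They also underlie the joint-winner property, which is central to Cooper and Živný's classification of valued constraint problems by allowed triangles [6]. Our signed triangle condition is a quadratic form of the three-variable test for valuated Δ-matroids [5]. Staircases and stacks are numerical relatives of the flipped half-graphs and flipped unions of paths studied by Mählmann [18], and our use of staircases follows ideas from model-theoretic stability, as in [19]. Jansen and Marx [16] proved a dichotomy of a similar form for subgraph isomorphism. The principal new step here is the decomposition theorem: a matrix with finitely many values, no conflicts, and no long staircase or stack must have the form (3).

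Section 2 proves hardness, and Section 3 proves the decomposition theorem together with its extension to conflicts. Section 4 solves decomposed instances by linear matroid parity. Section 5 assembles the dichotomy and gives its consequences.

## 2. TWO SOURCES OF HARDNESS

We first show that nestedness can be tested on three elements at a time. Call a triple of numbers from $\mathbb Q\cup\{\infty\}$ *admissible* if

(i) the smallest of their absolute values occurs at least twice, and

(ii) when none of them is zero, an even number of them are negative.

**LEMMA 1:** A matrix $u$ is nested if and only if its entries on every three elements form an admissible triple. A representation (2) can then be found in polynomial time.

**PROOF:** Assume (2) and fix three elements. By laminarity, all members of $\mathcal L$ that contain exactly two of them contain the same two. This gives (i). The three signs $\sigma_e\sigma_f$ have product $1$, which gives (ii).

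Conversely, let $\theta_1<\dots<\theta_h$ be the nonzero values of $|u|$, and put $\theta_0=0$. By (i), the relation "$e=f$ or $|u(e,f)|\ge\theta_j$" is an equivalence. Give each of its classes the weight $\theta_j-\theta_{j-1}$, adding weights when a set occurs for several $j$. These *level sets* form a laminar family that represents $|u|$. In each class for $j=1$, choose an element $o$, put $\sigma_o=1$, and let $\sigma_e$ be the sign of $u(o,e)$ for the other elements. By (ii), each nonzero $u(e,f)$ has sign $\sigma_e\sigma_f$. Since $-\infty$ is not an entry, the signs are constant on sets of infinite weight. ∎

In particular, a nonnegative nested matrix $v$ satisfies

$$v(e,g)\ge\min\{v(e,f),v(f,g)\},\quad\text{with equality if }v(e,f)\ne v(f,g).\tag{5}$$

A triple that is not admissible can tie three binary decisions together. We use the convention $\infty\cdot0=0$.

**LEMMA 2:** If $(d_{12},d_{13},d_{23})$ is not admissible, there are rational numbers $c_1,c_2,c_3$ such that

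$$\phi(x)=\sum_{s<t}d_{st}x_sx_t+\sum_s c_sx_s$$

has exactly two minimizers on $\{0,1\}^3$, and these are complementary vectors $\eta$ and $\mathbf 1-\eta$.

**PROOF:** Suppose first that the $d_{st}$ are finite. Put $\epsilon_{st}=(2x_s-1)(2x_t-1)$, and choose $c$ so that $4\phi$ differs from $\sum\epsilon_{st}d_{st}$ by a constant. The four complementary pairs of vectors correspond to the four sign patterns $\epsilon$ with product $1$. We must show that only one pattern is optimal.

If (i) fails, say $|d_{23}|<\min\{|d_{12}|,|d_{13}|\}$, take the pattern that makes $\epsilon_{12}d_{12}$ and $\epsilon_{13}d_{13}$ negative. Any other pattern raises at least one of these terms by more than $2|d_{23}|$ and lowers the third by at most $2|d_{23}|$. If (ii) fails, the pattern that makes all three terms negative has product $1$, and it is the unique optimum.

If some entries are infinite, replace them by one number larger than the absolute values of the others. The triple is still not admissible. In either case above, the chosen pattern has $\epsilon_{st}=-1$ at every replaced entry, so $x_sx_t=0$ at both minimizers. Restoring the infinite entries can only raise the other values of $\phi$. ∎

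We now define the hard structures.

A **staircase of length $k$** consists of distinct elements $e_1,\dots,e_{2k}$ such that, for $i<j$,

$$a(e_i,e_j)=q_{st}\qquad\text{when } i\equiv s,\ j\equiv t \pmod 2.$$

Here $q_{11},q_{12},q_{21},q_{22}$ are finite and $q_{12}\ne q_{21}$. Thus the intercost of an odd and an even element depends on which comes first.

A **stack of length $k$** consists of distinct elements $e_{is}$, with $1\le i\le k$ and $1\le s\le3$, such that

$$a(e_{is},e_{jt})=q_{st}\quad(i\ne j),\qquad a(e_{is},e_{it})=q_{st}+d_{st}\quad(s<t).$$

Here the $q_{st}=q_{ts}$ are finite and $(d_{12},d_{13},d_{23})$ is not admissible.

An *obstruction* is a staircase or a stack. From now on, $D$ is a fixed nonempty finite set of integers.

**THEOREM 1:** Let $\mathcal C$ be a hereditary class with entries in $D\cup\{\infty\}$. If $\mathcal C$ contains arbitrarily long obstructions, then QMST($\mathcal C$) is strongly NP-hard, even on complete graphs.

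**PROOF:** There are finitely many choices for the parameters $q$ and $d$. By heredity, one kind of obstruction with one choice of parameters belongs to $\mathcal C$ in every length.

We reduce from three-dimensional matching [12]. The input consists of disjoint sets $N_1,N_2,N_3$ of $\nu$ points each, and $k$ triples in $N_1\times N_2\times N_3$. The question is whether some $\nu$ triples cover all points. We may assume that every point is in a triple and, by repeating triples, that it is in at least two. Associate an edge $e_{is}$ with coordinate $s$ of triple $i$. For $p\in N_s$, let $B_p$ be the set of edges $e_{is}$ for which triple $i$ contains $p$.

*Stacks.* Identify the $e_{is}$ with the elements of a stack, and take $\phi$ and $\eta$ from Lemma 2. For $p\in N_s$, arrange $B_p$ as a bundle of parallel edges if $\eta_s=1$ and as a cycle if $\eta_s=0$. Join these graphs at one common vertex, and set all direct costs to zero.

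Let $x^i\in\{0,1\}^3$ record which of $e_{i1},e_{i2},e_{i3}$ belong to a tree $T$. Call $e_{is}$ *marked* if $x^i_s=\eta_s$. Spanning trees correspond to choices of one marked edge in every $B_p$. In particular, each sum $\sum_i x^i_s$ is the same for all trees. The total contribution of the $q_{st}$ is therefore constant, as is $\sum_{i,s}c_sx^i_s$. Hence

$$z(T)=\text{constant}+\sum_{i=1}^k\phi(x^i).$$

The sum attains the lower bound $k\phi(\eta)$ exactly when each triple has all or none of its edges marked. This is possible if and only if the matching instance has a solution.

*Staircases.* From a staircase of length $5k$, extract a subsequence

$$f_1,e_{11},e_{12},e_{13},f_1',\ \dots,\ f_k,e_{k1},e_{k2},e_{k3},f_k'$$

in which the $e_{is}$ have odd positions and the $f_i,f_i'$ have even positions. Arrange each $B_p$ and each pair $\{f_i,f_i'\}$ as a bundle of parallel edges, and join the bundles at one vertex. Every tree has $3\nu$ odd edges and $k$ even edges.

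Put $\delta=q_{12}-q_{21}$, and let $\xi_i$ count the tree edges among $e_{i1},e_{i2},e_{i3}$. Up to a constant, the intercosts of $T$ total

$$\delta\sum_i\xi_i\big(k-i+|T\cap\{f_i'\}|\big).$$

Give $e_{is}$ the direct cost $-\delta(k-i)$. Call $f_i'$ *special* if $\delta<0$, and call $f_i$ special if $\delta>0$. Give the special edges direct cost $|\delta|$ and the other even edges direct cost zero. Let $y_i$ indicate whether the $i$th special edge is used. Since $\sum\xi_i=3\nu$,

$$z(T)=\text{constant}+|\delta|\sum_i y_i(1-\xi_i).$$

The minimum of the last sum over $y$ is $|\{i:\xi_i>0\}|-3\nu$. This is at least $-2\nu$, with equality exactly when every $\xi_i$ is $0$ or $3$. Again, the bound can be attained if and only if the matching instance has a solution.

*Complete graphs.* In either construction, replace each edge $e$ by a path consisting of $e$ and a new edge $e^+$. The graph is now simple. Add all missing edges. Assign the new edges to further elements of a longer obstruction, using only one element from each further triple in the case of a stack. No new conflicts arise.

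Subtract from each old direct cost $b_e$ the sum of the intercosts between $e$ and all edges $f^+$. Give the edges $f^+$ direct cost $-B$ and the other new edges direct cost $B$. Trees that contain every $f^+$ and no other new edge correspond to the old trees, with costs shifted by a constant. For a sufficiently large, polynomially bounded $B$, all other trees exceed the shifted threshold. Every finite number in the reduction is polynomially bounded. ∎

## 3. A DECOMPOSITION OF THE INTERCOST MATRIX

In this section, $a$ has entries in $D\cup\{\infty\}$ and contains no obstruction of length $k$. Both $D$ and $k$ are fixed, and *bounded* means bounded in terms of them. The *conflict graph* joins the pairs with infinite intercost.

We first find a bounded partition for which (3) holds on any three parts. We then combine these local decompositions. The absence of staircases enters through the following observation.

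**LEMMA 3:** Let $(e_{i\pi})_{\pi\in\Pi}$, $1\le i\le2k$, be lists of elements, no two lists having an element in common. Suppose that $a(e_{i\pi},e_{j\rho})=q_{\pi\rho}<\infty$ whenever $i<j$. Then $q_{\pi\rho}=q_{\rho\pi}$ for all $\pi,\rho$.

**PROOF:** Otherwise $e_{1\pi},e_{2\rho},e_{3\pi},\dots,e_{2k,\rho}$ is a staircase of length $k$. ∎

Call a partition *locally nested* if every collection of at most three parts admits a representation

$$a(e,f)=\lambda_{XY}+\sigma_X\sigma_Y\,v(e,f)\qquad(e\in X,\ f\in Y,\ e\ne f).\tag{6}$$

Here $X$ and $Y$ range over the collection, $\lambda_{XY}=\lambda_{YX}\in D$, $\sigma_X=\pm1$, and $v$ is a nonnegative nested matrix on the union of the collection. Different collections may have unrelated representations.

**LEMMA 4:** Suppose that the conflict graph on a set $F$ is a disjoint union of cliques. In polynomial time, one can find a union $K$ of a bounded number of these cliques and a locally nested partition of $F\setminus K$ into a bounded number of parts, together with its representations (6).

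**PROOF:** An *offset* is a symmetric $3\times3$ array $(\omega_{st})$ with entries in $D$, including a diagonal. A *box* is a triple $(X_1,X_2,X_3)$ of subsets of $F$, which may overlap. A *witness* against $\omega$ in a box consists of distinct elements $e_1,e_2,e_3$ and labels $s_1,s_2,s_3\in\{1,2,3\}$ such that $e_i\in X_{s_i}$ and the three numbers $a(e_i,e_j)-\omega_{s_is_j}$ are not admissible. The labels need not be distinct. We grow a tree of boxes as follows.

*The Refinement Procedure*

**Step 0:** Create the root $(F,F,F)$.

**Step 1:** If every box has been processed, stop. Otherwise take an unprocessed box. If some offset has no witness against it, declare the box *settled* and repeat Step 1. If not, select one witness against each offset.

**Step 2:** Delete from each $X_s$ all members of the conflict cliques that contain an element just selected. Split the rest of $X_s$ into pieces according to the intercosts with those elements. Create a child for every choice of one piece from each of $X_1,X_2,X_3$. Return to Step 1.

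We claim that the depth is bounded. Index the selected elements of each unsettled box by the same set $\Pi$, with three indices for each offset. Consider a path down the tree. For each box on the path except the last, record:

- the labels $s(\pi)$;
- the three intercosts inside each witness;
- the numbers $h(\pi,s)\in D$, where $h(\pi,s)$ is the common intercost between selected element $\pi$ and the members of the $s$th set of the next box.

The number of possible records is bounded. A sufficiently long path therefore has $2k$ boxes with the same record. Their lists of selected elements are pairwise disjoint by Step 2. Since the three sets only shrink along the path,

$$a(e_{i\pi},e_{j\rho})=h(\pi,s(\rho))\qquad(i<j).$$

Lemma 3 gives $h(\pi,s(\rho))=h(\rho,s(\pi))$. The left side depends on $\rho$ only through its label, and the right side depends on $\pi$ only through its label. The common value is thus $\omega_{s(\pi)s(\rho)}$ for some offset $\omega$; entries for unused labels can be chosen freely. But then the witnesses selected against this particular $\omega$ form a stack of length $2k$. This contradiction proves the claim.

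Each box has a bounded number of children, so the whole tree has bounded size. Let $S$ be the set of all selected elements, and let $K$ be the union of the cliques that meet $S$. Partition $F\setminus K$ according to the intercosts with the elements of $S$.

Take parts $Y_1,Y_2,Y_3$, with repetition allowed. If an unsettled box satisfies $Y_s\subseteq X_s$ for all $s$, then so does one of its children. Starting from the root, we reach a settled box with this property. Assign each distinct part one of its labels. By Lemma 1, subtracting the offset that has no witness leaves a nested matrix on $Y_1\cup Y_2\cup Y_3$.

Finally, compute a representation (2) of each of these boundedly many nested matrices. Split the parts according to the signs of their elements in all these representations. Any three new parts lie within at most three old parts, and the signs are now constant on parts. This gives (6). ∎

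The numbers $\lambda_{XY}$ in (6) may depend on the third part of the collection. The next lemma cuts the ground set into a bounded number of pieces on which this dependence can be removed.

**LEMMA 5:** Suppose that $F$ has a given locally nested partition into a bounded number $p$ of parts. In polynomial time, one can write $a=u+\ell$ on $F$, where $u$ is nested and $\ell$ has a bounded number of types. Each finite entry of $u$ is a difference of two members of $D$.

**PROOF:** Fix a representation (6) for every collection of at most three parts. These representations restrict to any subset of $F$. We use induction on

$$\Phi=\sum_{X}\big(1+\text{number of distinct intercosts inside }X\big),$$

where the sum is over the nonempty parts. Note that $\Phi\le p(|D|+2)$.

For a part $X$ with at least two elements, let $\alpha_X$ be the least intercost inside $X$. By (5) and (6), the relation "$e=f$ or $a(e,f)>\alpha_X$" is an equivalence on $X$ with at least two classes. Call these the *clusters* of $X$. Passing to a subset never increases $\Phi$. It decreases $\Phi$ if the subset misses a part or meets a part in only one cluster.

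*A way to split $F$.* Let $M$ be a nonempty subset of a part $X$, and fix $e_0\in M$. Define

$$\widehat M=M\cup\{f\in F\setminus M:\ a(f,\cdot)\text{ is not constant on }M\}.$$

Take $f\in\widehat M$ in part $Y$ and $g\in F\setminus\widehat M$ in part $Z$, and use the representation for $\{X,Y,Z\}$. The function $v(g,\cdot)$ has a constant value $c$ on $M$. We claim that $v(f,g)=c$.

This is clear if $f\in M$. Otherwise there are $e,e'\in M$ with $v(f,e)<v(f,e')$. Two applications of (5) give

$$v(f,e')>v(f,e)=v(e,e')\ge\min\{v(g,e),v(g,e')\}=c.$$

As $v(g,e')=c$, a third application gives $v(f,g)=c$. Consequently,

$$a(f,g)=\lambda_{YZ}+\sigma_Y\sigma_Z\,|a(e_0,g)-\lambda_{XZ}|.\tag{7}$$

Every intercost across the cut is therefore determined by $Y$, $Z$, and $a(e_0,g)$.

Suppose that $a=u_1+\ell_1$ on $\widehat M$ and $a=u_2+\ell_2$ on its complement, with at most $r$ types on each side. Let $u$ agree with $u_1$ and $u_2$ on the two sides and vanish across the cut. Then $u$ is nested. Let $\ell$ agree with $\ell_1$ and $\ell_2$ on the two sides and with $a$ across the cut. Refine the types by the parts and, outside $\widehat M$, by the value of $a(e_0,g)$. By (7), $\ell$ has at most $p(|D|+2)r$ types.

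It remains to show that either $F$ has a decomposition with at most $p$ types, or some such cut decreases $\Phi$ on both sides. If there are at most three parts, (6) is the decomposition. Assume that there are more.

*Case 1: For some distinct parts $X,Y$, the set $\widehat X\cap Y$ is empty or lies in one cluster of $Y$.* Take $M=X$. On $\widehat M$, the contribution of $Y$ to $\Phi$ decreases. The complement misses $X$.

*Case 2: Some part $X$ has exactly two clusters.* Let $M$ be one of them. All intercosts between the two clusters equal $\alpha_X$, so $\widehat M\cap X=M$. Each side meets $X$ in one cluster.

*Case 3: Neither case applies.* A one-element part would have $\widehat X=X$ and fall under Case 1. Hence every part has at least three clusters.

Consider the representation (6) for three distinct parts, and let $\theta$ be the least entry of $v$. If $\theta=\infty$, then $a$ is constant on the union of these parts and Case 1 applies. So $\theta$ is finite. Subtract $\theta$ from $v$ and add $\sigma_X\sigma_Y\theta$ to each $\lambda_{XY}$. By (5), the union now divides into at least two *blocks*, with $v>0$ inside blocks and $v=0$ between them. If a part $Y$ meets more than one block, then $\lambda_{YY}=\alpha_Y$, and its clusters are its nonempty intersections with the blocks.

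No block $C$ contains a whole part $X$. Otherwise, choose a part $Y$ of the three that is not contained in $C$. Each element of $Y\setminus C$ has the constant intercost $\lambda_{XY}$ with $X$. Thus $\widehat X\cap Y\subseteq C\cap Y$, and the latter set is empty or a cluster of $Y$. This is Case 1.

It follows that $\lambda_{XX}=\alpha_X$ for each of the three parts. For distinct parts $X,Y$ among them, take $f\in Y$ and elements $e_1,e_2,e_3$ from different clusters of $X$. At most one $e_i$ shares a block with $f$. Hence $\lambda_{XY}$ is the majority value among $a(e_1,f),a(e_2,f),a(e_3,f)$.

Clusters were defined from $a$ alone. The adjusted numbers $\lambda_{XY}$ therefore belong to $D$ and do not depend on the collection of three parts. They define a matrix $\ell$ on $F$ with at most $p$ types. Any three elements lie within three parts, so $a-\ell$ is nested by Lemma 1.

The recursion has depth at most $p(|D|+2)$, and each call takes polynomial time and makes at most two further calls. Every entry of $u$ is zero or of the form $a(e,f)-\lambda$ with $\lambda\in D$. All assertions follow. ∎

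For general conflicts we use a result proved by Galby et al. [11, Lemma 8], who trace it to Lozin and Mosca and to Lozin. Suppose that a graph on $m$ vertices does not contain the disjoint union of $N$ three-vertex paths as an induced subgraph. Then one can compute, in time $m^{O(N)}$, a family of vertex sets such that each induces a disjoint union of cliques and every independent set lies in one of them.

**THEOREM 2:** For each $D$ and $k$ there are a constant $r$ and a deterministic polynomial algorithm with the following property. Its input is a matrix $a$ on $E$, with entries in $D\cup\{\infty\}$ and no obstruction of length $k$. It produces a family of subsets of $E$ and a decomposition (3) on each, such that:

(a) every conflict-free subset of $E$ lies in a member of the family;

(b) on each member, the conflict graph is a disjoint union of cliques;

(c) each finite entry of each nested summand is a difference of two members of $D$.

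If $a$ has no conflicts, the family consists of $E$ alone.

**PROOF:** Suppose that the conflict graph contains $N$ disjoint induced paths $e_{i1}e_{i2}e_{i3}$ with no conflicts between different paths. If $N$ exceeds a suitable constant, Ramsey's theorem gives $2k$ of these paths for which $a(e_{i1},e_{i3})$ is constant and $a(e_{is},e_{jt})=q_{st}$ whenever $i<j$. By Lemma 3, $q$ is symmetric. The paths then form a stack with $d_{12}=d_{23}=\infty$ and $d_{13}$ finite, which is impossible. So the quoted result applies with bounded $N$.

For each set $F$ that it produces, Lemmas 4 and 5 give a set $K$ and a decomposition on $F\setminus K$. Output $(F\setminus K)\cup J$ for every set $J$ that consists of one element from each clique in $K$. There are polynomially many such $J$, and (a) and (b) hold. On pairs that meet $J$, put $u=0$ and $\ell=a$. Give each element of $J$ its own type, and refine the other types by their intercosts with $J$. The number of types remains bounded.

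If there are no conflicts, start with $F=E$. All cliques are single elements, so $J=K$. ∎

## 4. EXACT ALGORITHMS

We solve decomposed instances by linear matroid parity. In that problem, the columns of an integer array of full row rank are grouped into weighted pairs. A *parity base* is a column basis that is a union of pairs. We need two known algorithms.

- Iwata and Kobayashi [15] find a parity base of minimum weight in deterministic polynomial time.
- For integer weights, Camerini, Galbiati, and Maffioli [4] find a parity base of prescribed weight with probability at least $1/2$, if one exists. Their running time is polynomial in the input length and the largest absolute weight.

We say that a randomized algorithm *solves* an instance if it returns an optimal tree with probability at least $1/2$ whenever a tree of finite cost exists. Repetition raises this probability.

**THEOREM 3:** Suppose that a decomposition (3) is given, and that the direct costs and the finite entries of $u$ are integers of absolute value at most $W\ge1$. For fixed $r$, a randomized algorithm solves (1) in time polynomial in $W$ and the input length. This remains true if $\sum_{e\in T}\mu_e$ is prescribed, where the $\mu_e$ are integers with $|\mu_e|\le W$.

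If $a$ is itself nested, then (1) can be solved in deterministic polynomial time for arbitrary rational costs.

**PROOF:** Replace the infinite entries of $u$ by $2m^2W+1$. By Lemma 1, $u$ stays nested, and it has a representation (2) with integer weights. Let $z_u$ be the objective (1) with this matrix as intercosts. A tree has $z_u\le m^2W$ if and only if it uses no replaced entry.

Let $x$ be the incidence vector of a tree. Put $y_e=x_e$ if $\sigma_e=1$, and $y_e=\bar x_e=1-x_e$ if $\sigma_e=-1$. Then $\sigma_e\sigma_fx_ex_f$ differs from $y_ey_f$ by an affine function. Writing $y(C)=\sum_{e\in C}y_e$, we obtain

$$z_u(x)=c_0+\sum_e c_ex_e+\sum_{C\in\mathcal L}w_C\binom{y(C)}2,\tag{8}$$

with integer coefficients bounded by a polynomial in $m$ and $W$.

Add $E$ to $\mathcal L$ with weight zero if it is absent. The *children* of $C\in\mathcal L$ are the maximal members properly contained in it. Let $C^\circ$ be the set of elements of $C$ that lie in no child. For $1\le j\le|C|$, introduce binary variables $t_{Cj}$ and $\bar t_{Cj}$. For $h\in\{0,\dots,m\}$, consider the system

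$$x\text{ is the incidence vector of a spanning tree},\tag{9.1}$$

$$x_e+\bar x_e=1\quad(\sigma_e=-1),\qquad t_{Cj}+\bar t_{Cj}=1\quad(\text{all }C,j),\tag{9.2}$$

$$\sum_{e\in C^\circ}y_e+\sum_{C'\text{ child of }C}\ \sum_j t_{C'j}+\sum_j\bar t_{Cj}=|C|\qquad(C\in\mathcal L),\tag{9.3}$$

$$\sum_j t_{Ej}=h.\tag{9.4}$$

By induction from the minimal sets, (9.2) and (9.3) say that $\sum_jt_{Cj}=y(C)$ for every $C$. Hence the linear function

$$L=c_0+\sum_ec_ex_e+\sum_C\sum_j(j-1)w_Ct_{Cj}$$

satisfies $L\ge z_u(x)$ on every solution. Every tree extends to a solution with equality: take $h=y(E)$, and set $t_{Cj}=1$ exactly for $j\le y(C)$.

Each constraint in (9) says that its variables of value one select a column basis. For (9.1), use the oriented incidence array of $G$ with one row deleted. For an equation that requires exactly $i$ of $j$ variables to be one, use an $i\times j$ Vandermonde array. Moreover, *each variable occurs in exactly two constraints*. Form the direct sum of these arrays, and pair the two columns of each variable. Its parity bases are exactly the solutions of (9).

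If $a$ is nested, clear denominators and minimize $L$ for each $h$ by [15]. Only the bit length of $W$ matters here, so the last assertion follows.

In general, we prescribe the value of $L$, the number of tree edges of each type, and, if required, $\sum\mu_ex_e$. These are at most $r+2$ integer linear equations. Choose an integer $B$, polynomial in $m$ and $W$, that exceeds twice the absolute value of every possible left or right side. Multiplying the equations by $1,B,B^2,\dots$ and adding them gives one equivalent equation. We apply [4] for every $h$ and every choice of the value of $L$ and the type counts. Among the trees found, we return the best under the true objective $z$. For fixed $r$, this takes polynomial time.

Let $T^*$ be an optimal tree of finite cost. With probability at least $1/2$, the call with the data of $T^*$ returns a tree $T$ with the same type counts and $z_u(T)\le z_u(T^*)\le m^2W$. So $T$ uses no replaced entry. The type counts determine the contribution of $\ell$, whence $z(T)\le z(T^*)$. ∎

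The next lemma removes the dependence on the size of the direct costs.

**LEMMA 6:** Suppose that $a$ has entries in $D\cup\{\infty\}$, its conflict graph is a disjoint union of cliques, and $b$ is integral. In polynomial time, one can either establish that no tree has finite cost or replace $b$ by integers of magnitude $O(m^3)$ without changing the optimal trees.

**PROOF:** The trees of finite cost are the common independent sets of size $n-1$ in the graphic matroid and a partition matroid. Matroid intersection decides whether one exists. If so, truncate the partition matroid to rank $n-1$. Frank's algorithm [10] finds a common base $T_0$ and an integral splitting $b=b^1+b^2$ such that $T_0$ is a minimum $b^i$-weight base of the $i$th matroid.

Consider either matroid and its weight vector $c=b^i$. Let $c_1<\dots<c_h$ be the distinct weights, and let $E_j$ be the set of elements of weight at most $c_j$. Every base $T$ satisfies

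$$c(T)-c(T_0)=\sum_{j<h}(c_{j+1}-c_j)\big(\operatorname{rank}E_j-|T\cap E_j|\big).\tag{10}$$

The last factor in each term is a nonnegative integer.

Put $\Delta=m^2\max_{d\in D}|d|$. In both weight vectors, move the least weight to zero and reduce every gap $c_{j+1}-c_j$ that exceeds $\Delta$ to $\Delta+1$. Let $b'$ be the sum of the new vectors, so that $0\le b'_e\le2m(\Delta+1)$.

By (10), the excess $b(T)-b(T_0)$ of a common base is unchanged if it was at most $\Delta$, and otherwise it remains larger than $\Delta$. The total intercosts of two conflict-free trees differ by at most $\Delta$. A tree with excess larger than $\Delta$ is therefore worse than $T_0$ under both $b$ and $b'$. On the remaining trees, the two objectives differ by a constant. ∎

## 5. THE DICHOTOMY AND ITS CONSEQUENCES

We can now state the classification.

**THEOREM 4:** Let $D$ be a finite set of integers, and let $\mathcal C$ be a hereditary class of matrices with entries in $D\cup\{\infty\}$.

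(a) If $\mathcal C$ contains arbitrarily long obstructions, then QMST($\mathcal C$) is strongly NP-hard, even on complete graphs.

(b) Otherwise, QMST($\mathcal C$) can be solved in randomized polynomial time, with the integer direct costs written in binary.

If all entries are finite, then case (b) occurs if and only if there is an $r$ such that every member of $\mathcal C$ has a decomposition (3).

**PROOF:** Part (a) is Theorem 1. For (b), compute the family of Theorem 2. Every tree of finite cost lies in one of its members. For each member $F$ such that $(V,F)$ is connected, apply Lemma 6 and then Theorem 3 to $(V,F)$. Return the tree found that is best under the original costs.

When all entries are finite, Theorem 2 shows that case (b) implies (3). Conversely, suppose that a matrix of the form (3) contains an obstruction of length greater than $2r^3$. Regard a staircase as a sequence of pairs $(e_{2i-1},e_{2i})$. Some three pairs or triples of the obstruction have the same types, position by position. On these elements, subtracting $\ell$ changes $(q_{st})$ by a symmetric array and leaves $d$ unchanged. Thus the nested matrix $u$ contains an obstruction of length three. We show that this is impossible.

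Suppose it is a staircase. The triple $e_1,e_3,e_5$ gives $q_{11}\ge0$. The triples $e_1,e_3,e_4$ and $e_2,e_3,e_5$ then give $q_{11}\ge|q_{12}|$ and $q_{11}\ge|q_{21}|$. The entries on $e_1,e_2,e_3$ are $q_{11},q_{12},q_{21}$. Condition (i) forces $|q_{12}|=|q_{21}|$, and (ii) then forces $q_{12}=q_{21}$, a contradiction.

Suppose it is a stack, and represent $u$ on its nine elements by level sets. Call a level set *wide* if it meets at least two of the triples. Let $C$ be a wide set, defined by a threshold $\theta$, and let $e_{is}\in C$. Then $|q_{st}|\ge\theta$ for some $t$. Any two of $e_{1s},e_{2s},e_{3s}$ are both equivalent, at this threshold, to the element in position $t$ of the remaining triple. So all three lie in $C$. It follows that $q_{ss}\ne0$, and by (ii), $q_{ss}>0$. These three elements therefore have equal signs.

The contribution of the wide sets to $u(e_{is},e_{jt})$ is consequently independent of $i$ and $j$. It equals $q_{st}$, because no other set contributes when $i\ne j$. The remaining sets define a nested matrix with entries $d_{12},d_{13},d_{23}$ on each triple. This contradicts Lemma 1. ∎

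The stochastic problem is classified in the same way.

**THEOREM 5:** Let $\mathcal C$ be a hereditary class with entries in a finite set of integers. Consider (4) with integer $\mu$ and integer positive semidefinite $\Sigma$, where the off-diagonal part of $\Sigma$ belongs to $\mathcal C$. If (3) holds throughout $\mathcal C$ for some $r$, a randomized algorithm solves (4) in time polynomial in $m$, $\max|\mu_e|$, and $\max\Sigma_{ee}$. Otherwise, (4) is strongly NP-hard, even when $\mu=0$.

**PROOF:** The variance of a tree is the objective (1) with direct costs $\Sigma_{ee}$ and intercosts $2\Sigma_{ef}$. In the first case, the lengths of obstructions are bounded by Theorem 4, so Theorem 2 supplies a decomposition. Use Theorem 3 to minimize the variance for each possible value of the mean, and return the best result under (4).

In the second case, take the hard instances of Theorem 1. Put $\mu=0$, $\Sigma_{ef}=a(e,f)$, and $\Sigma_{ee}=2b_e+B$. A polynomially bounded $B$ makes $\Sigma$ strictly diagonally dominant with positive diagonal, hence positive definite. The variance of $T$ is then $2z(T)+(n-1)B$. ∎

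### Applying the Criterion

If $\mathcal C$ is specified by $D$ and finitely many forbidden submatrices, the classification is effective. Let $h$ be the largest order of a forbidden submatrix. Every submatrix on at most $h$ elements of an obstruction already occurs in the obstruction of length $h$ with the same parameters. It is enough to test these finitely many matrices for membership in $\mathcal C$.

Some examples show where the boundary falls. In each, we take the hereditary class generated by the matrices described.

- Let all intercosts equal one, except that they are zero inside disjoint groups of edges. Groups of size two give a matrix of the form (3). Groups of size three give stacks with $d=(-1,-1,-1)$, and the problem is NP-hard. If zero and one are interchanged, groups of any size are tractable.

- Let $a(e,f)$ be one if $\pi_e+\pi_f>0$ and zero otherwise, for arbitrary numbers $\pi_e$. These matrices have monotone rows after sorting. The choice $\pi_{e_j}=(-1)^jj$ gives a staircase. The greedy result of [8] thus depends on its assumption about the direct costs.

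- For $D=\{0\}$, we obtain the spanning tree problem with conflicts. The only obstructions are induced disjoint unions of three-vertex paths. This special case can also be deduced from [9, 11, 22].

If a hereditary class is also closed under direct sums, no restriction on the values is needed. Either all its members are nested, and Theorem 3 gives a deterministic polynomial algorithm, or it contains stacks of all lengths with $q=0$ and one fixed $d$, and the reduction of Theorem 1 applies.

### The Role of Randomization

A deterministic version of Theorem 4(b) would solve the exact matching problem of Papadimitriou and Yannakakis [21] in general graphs. That problem asks whether a graph $H$ with red and blue edges has a perfect matching with exactly $\rho$ red edges. We know of no deterministic polynomial algorithm for it.

For each vertex of $H$, form a bundle of parallel edges containing one copy of each incident edge, and join the bundles at one vertex. Let $u=-1$ between the two copies of the same edge and $\ell=1$ between any two red copies, with all other entries zero. Then $u$ is nested and $\ell$ has two types. Give red copies the direct cost $-2\rho$ and blue copies the direct cost zero. A tree with $R$ red copies that contains both copies of $P$ edges costs

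$$-P+\binom R2-2\rho R.$$

The first term is at least $-|V(H)|/2$, with equality exactly for perfect matchings, and then $R$ is even. The rest is minimized over the integers exactly at $R=2\rho$ and $R=2\rho+1$. Both lower bounds are attained if and only if the required matching exists.

## 6. CONCLUSION AND FUTURE DIRECTIONS

For hereditary classes with finitely many integer intercost values, with or without conflicts, staircases and stacks account for all the hardness of the QMST. Every such class that avoids long ones has a randomized polynomial algorithm. Without conflicts, these classes consist of signed hierarchies superimposed on a bounded number of edge types. The algorithms use the graph only through a rational representation of its matroid, so the classification also holds for quadratic optimization over the bases of rationally represented matroids.

Three questions remain. First, our bound on the number of types is very large, and that number enters the exponent of the running time. A much better bound would be needed for computation. Second, we have classified classes with unboundedly many values only when they are closed under direct sums. Geometric intercosts would be a natural next case. Third, we have allowed every assignment of matrix rows to edges. Restrictions that tie the matrix to the graph, such as the adjacent-only condition of [1], lie outside the present classification.
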